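# A $d^2$ barrier for autoMALA and its persistent variants on targets with steep walls

Claude

*Autonomous unpublished manuscript*

## Abstract

autoMALA selects a step size at every iteration, but it moves diffusively. Its authors suggest updating its thresholds non-reversibly, and later samplers combine local step sizes with persistent momentum. We establish a limit on such improvements. We consider all samplers that alternate a reversible, positive semidefinite refresh of the auxiliary variables with a single leapfrog move that preserves the augmented target. The step size rule and the sampler's memory are otherwise arbitrary. With identity mass matrix, every such sampler needs $\Omega(d^2)$ iterations from a warm start on a class of $d$-dimensional targets confined to a box by sufficiently steep walls. The class contains smooth, log-concave product distributions. For the cube with quadratic walls of curvature $R^2$, where $R$ is at least a large multiple of $d$, the best mixing time among these samplers is $\min\{d^2,R\}$ up to logarithms, and a constant step size attains it. When $R\ge d^3$, no fixed mass matrix improves on order $d^2$. In contrast, an exact sampler tuned to this cube, which varies the step size within an iteration, needs only $O(d)$ leapfrog steps in expectation.

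## 1 INTRODUCTION

The autoMALA algorithm of Biron-Lattes et al. (2024) is a Markov chain Monte Carlo method for targets whose geometry varies across the state space. Each iteration draws a momentum and two thresholds, searches for a step size, and takes one leapfrog step. A reversibility check and a Metropolis–Hastings correction make this step preserve the joint law of position, momentum and thresholds. The search is cheap, since shrinking the step by a factor $R$ costs only $O(\log R)$ evaluations.

A remaining weakness is that successive steps point in unrelated directions. Steps of length $\epsilon$ then need about $\epsilon^{-2}$ iterations to cover a distance that directed motion covers in $\epsilon^{-1}$. Biron-Lattes et al. close by asking whether another law for the thresholds, or a non-reversible update of them, would improve the sampler. One can go further and also retain the momentum and the acceptance variable. The hope is a sampler that takes large steps where it can and small steps where it must, and keeps its direction throughout.

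In this work we show that this hope fails on simple log-concave targets, for any rule that preserves the augmented target at each leapfrog step. Our main result, Theorem 3.3, is a lower bound for targets confined to a box by steep walls. It allows the rule to know the target and to use unlimited computation and memory. For the cube with quadratic walls of curvature $R^2$, with $R$ at least a large multiple of $d$, we obtain the following warm-start costs at fixed accuracy.

| Sampler | Leapfrog steps | Result |
|---|---|---|
| Any persistent one-step sampler, identity mass matrix | $\Omega(\min\{d^2,R/\log d\})$ | Theorem 4.3 |
| The same, any fixed mass matrix, $R\ge d^3$ | $\Omega(d^2)$ | Theorem 4.2 |
| A tuned one-step sampler with constant step size | $O(\min\{d^2,R\sqrt{\log d}\})$ | Theorem 4.3 |
| A tuned sampler that varies the step within an iteration | $O(d)$ | Theorem 4.4 |

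The obstruction is easy to describe. To bounce off a wall, a one-step sampler must spend an iteration inside it. Invariance limits the frequency of such iterations to the probability of the wall, which is small. At most encounters the sampler must therefore stop or turn back. We prove that no use of memory can organize these interrupted flights into directed motion. All proofs of theorems are in the supplement.

**Related work.** Lower bounds for the Metropolis-adjusted Langevin algorithm (MALA) were proved by Chewi et al. (2021), Lee et al. (2021) and Wu et al. (2022). They concern reversible chains with a fixed step size, and Lee et al. list variable step sizes as an open direction. The closest result for our targets is that of P. Neal et al. (2012), who found $d^2$ scaling for random-walk Metropolis on product densities with discontinuities. We show that this order survives gradients, local adaptation and persistence together.

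Persistent momentum goes back to Horowitz (1991), and the persistent acceptance variable that we use is due to R. Neal (2020). Bou-Rabee (2026b) obtains square-root condition number dependence for their combination, while Bou-Rabee (2026a) proves non-acceleration for standard unadjusted splittings. General limits on non-reversible lifts (Chen et al., 1999; Eberle and Lörler, 2024) allow a square-root speedup, which here would mean $d$ iterations in place of $d^2$. Our bound excludes it.

Among locally adaptive methods, our class contains AutoStep MALA (Liu et al., 2025). It also contains delayed rejection generalized Hamiltonian Monte Carlo (Turok et al., 2025), which was designed to combine local step sizes with directed motion. Methods that subdivide steps inside a trajectory (Bou-Rabee et al., 2025; Tran et al., 2026) lie outside the class, and Theorem 4.4 shows that leaving it can save a polynomial factor.

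Our proof uses the forward–backward martingale decomposition of Lyons and Zheng (1988) and the corrector method from homogenization (see Komorowski et al., 2012). The new ingredient is a single corrector that works for every step size rule.

## 2 BACKGROUND

Let $\pi(x)\propto e^{-U(x)}$ be a density on $\mathbb R^d$, with $U$ continuously differentiable. For a positive definite mass matrix $M$, put $H(x,p)=U(x)+\frac12p^\top M^{-1}p$. The leapfrog step $(x',p')=\Psi_\epsilon(x,p)$ of size $\epsilon\in\mathbb R$ is

$$
q=p-\tfrac\epsilon2\nabla U(x),\qquad x'=x+\epsilon M^{-1}q,\qquad p'=q-\tfrac\epsilon2\nabla U(x').
$$

It is a composition of shears, so it preserves volume. Following it by the flip $p'\mapsto-p'$ gives an involution $L_\epsilon$.

autoMALA draws $p\sim\mathcal N(0,M)$ and uniform thresholds $0<a<b<1$. It doubles or halves an initial step size by comparing the acceptance ratio of $L_\epsilon$ with $a$ and $b$. The proposal is submitted to a Metropolis–Hastings test only if the same search, run from the proposal, returns the same step size. Theorem 3.4 of Biron-Lattes et al. (2024) states that this move preserves the joint law of $(x,p,a,b)$, provided that $\pi$ is twice continuously differentiable and vanishes at infinity. Apart from the form of the move, this invariance is the only property of autoMALA that we use.

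## 3 PERSISTENT ONE-STEP SAMPLERS

Let the state be $s=(x,p,w)$, where the memory $w$ takes values in any standard Borel space. Let $\bar\pi$ be a law for $s$ under which $(x,p)\sim\pi\otimes\mathcal N(0,M)$. An iteration of a *persistent one-step sampler* has two parts.

1. **Refresh.** Apply a Markov kernel $S$ that leaves $x$ unchanged, is $\bar\pi$-reversible, and is positive semidefinite on $L^2(\bar\pi)$.
2. **Move.** Apply a $\bar\pi$-invariant Markov kernel $Q$ that takes $(x,p,w)$ to $(x',\pm p',w')$, where $(x',p')=\Psi_\epsilon(x,p)$ for some $\epsilon\in\mathbb R$.

The step size, the sign and the new memory may be random and may depend on $s$ in any way. A rejection corresponds to $\epsilon=0$. The kernel $Q$ need not be reversible, and we do not charge for the work spent choosing $\epsilon$.

### 3.1 Samplers in the class

For autoMALA, $S$ redraws $(p,a,b)$ and is an orthogonal projection. Any other threshold law is allowed, as is the selector of AutoStep MALA.

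To make the thresholds persistent, keep them in $w$ and include any $\bar\pi$-preserving update of them in $Q$. The acceptance variable of R. Neal (2020) is handled in the same way. Persistent momentum uses the refresh $p\mapsto\alpha p+\sqrt{1-\alpha^2}\,p^*$, with $p^*\sim\mathcal N(0,M)$ and $0\le\alpha\le1$. Its eigenvalues $\alpha^j$ are nonnegative. Taking $Q$ to be delayed rejection followed by a flip gives the sampler of Turok et al. (2025).

The definition does not cover unadjusted burn-in steps or tuning between rounds. Nor does it cover moves that preserve only the law of $x$, such as the marginalized kernels of Grazzi et al. (2026).

### 3.2 Theoretical results

A *warm start* draws $x_0$ from a law $\mu\le2\pi$ and the remaining variables from $\bar\pi(\cdot\mid x_0)$. Let $t_{\rm mix}(\xi)$ be the least $n$ such that the law of $x_n$ is within total variation distance $\xi$ of $\pi$ for every warm start.

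Write $K=[-1,1]^d$, and let $N(x)$ be the number of coordinates with $|x_i|>1$.

**Assumption 3.1 (Moderate forces between the walls).** There is $G\ge1$ such that $|\partial_iU(x)|\le G$ for every $i$ and every $x\in\mathbb R^d$ with $|x_i|\le1$.

**Assumption 3.2 (Steep walls).** $\theta:=\mathbb E_\pi N(x)\le1$.

Neither convexity nor independence of the coordinates is required.

**Theorem 3.3 (Lower bound).** *Under Assumptions 3.1 and 3.2, every persistent one-step sampler with $M=I$ satisfies*

$$
t_{\rm mix}(1/4)\ \ge\ c\,\min\left\{d^2,\ \frac{d}{\theta\log(e/\theta)}\right\},
$$

*where $c>0$ depends only on $G$.*

The two terms correspond to two ways of travelling. A straight flight meets a wall after a time of order $1/d$, so diffusion takes $d^2$ iterations. Directed motion requires about $d$ bounces, and the sampler can enter a wall only about once every $1/\theta$ iterations.

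## 4 EXAMPLES

In this section we apply Theorem 3.3 to log-concave product targets and show that it is sharp up to logarithms. Our main example is the *soft cube* $\pi_R$, with potential

$$
U(x)=\frac{R^2}2\sum_{i=1}^d(|x_i|-1)_+^2 .
$$

It satisfies Assumption 3.1 with $G=1$, and

$$
\pi_R(K^c)\le\theta=\frac{d\sqrt{2\pi}}{2R+\sqrt{2\pi}}\le\frac{2d}R. \tag{1}
$$

### 4.1 Dimensional scaling

The soft cube has a Lipschitz gradient but is not twice differentiable. The barrier also holds for convex polynomial potentials, which meet all the assumptions of Biron-Lattes et al. (2024).

**Corollary 4.1 (Polynomial potentials).** *Let $U(x)=\sum_i(x_i^2/2+x_i^\ell/\ell)$, where $\ell\ge d^2\log^2d$ is even and $d$ is sufficiently large. Every persistent one-step sampler with $M=I$ has $t_{\rm mix}(1/4)\ge cd^2$, for a universal $c>0$.*

Indeed, Assumption 3.1 holds with $G=2$. Splitting the integral at $t_0=\ell^{1/\ell}$ gives

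$$
\int_1^\infty e^{-t^\ell/\ell}\,dt\le(t_0-1)+t_0^{1-\ell}=O(\ell^{-1}\log\ell).
$$

Hence $\theta=O(1/(d\log d))$ and $\theta\log(e/\theta)=O(1/d)$.

### 4.2 Preconditioning

These targets have covariance proportional to the identity. Given the exact variances, the random preconditioner of autoMALA is therefore a scalar matrix. It only rescales the step size, so Theorem 3.3 covers it. For steep enough walls, other fixed preconditioners do not help either, even dense ones.

**Theorem 4.2 (Any mass matrix).** *Let $d\ge5$ and $R\ge d^3$. For every positive definite $M$, every persistent one-step sampler for $\pi_R$ has $t_{\rm mix}(1/4)\ge cd^2$, for a universal $c>0$.*

### 4.3 Comparison to non-adaptive algorithms

Let $t^*(\xi)$ be the smallest value of $t_{\rm mix}(\xi)$ over all persistent one-step samplers for $\pi_R$ with $M=I$.

**Theorem 4.3 (Sharpness).** *There is a universal $c>0$, and for each $\xi\in(0,1/4]$ a constant $C_\xi$, such that for $d\ge2$ and $R\ge C_\xi d$,*

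$$
c\min\{d^2,\ R/\log d\}\ \le\ t^*(\xi)\ \le\ C_\xi\min\{d^2,\ R\sqrt{\log d}\}.
$$

*The upper bound is achieved by a sampler whose step size depends only on $d$, $R$ and $\xi$.*

Thus the best local step size rule gains at most a factor $O(\log^{3/2}d)$ over a constant step size. When $R\ge d^2\log d$, adaptation and persistence together gain at most a constant factor over a reversible random walk.

### 4.4 Adapting within an iteration

The barrier disappears if the target need only be preserved at the end of a trajectory.

**Theorem 4.4 (Several steps per iteration).** *For each $\xi\in(0,1/4]$ there is $C_\xi$ such that the following holds for $d\ge2$ and $R\ge C_\xi d$. There is a $\pi_R$-reversible sampler, tuned to $R$ and $\xi$, whose iteration consists of a momentum draw with $M=I$, leapfrog steps of varying sizes, and one Metropolis–Hastings test. From any warm start, one iteration reaches total variation distance $\xi$. In expectation it takes at most $C_\xi d$ leapfrog steps, whose sizes are found with at most $C_\xi d\log R$ gradient evaluations.*

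At $R=d^3$, this sampler uses $O(d\log d)$ gradient evaluations, while every persistent one-step sampler needs $\Omega(d^2)$ iterations.

## 5 CONCLUSION

Better threshold laws, non-reversible threshold updates and persistent momentum cannot remove the diffusive behaviour of autoMALA on targets with sufficiently steep walls. The cause is the requirement that each leapfrog move preserve the augmented target. On the soft cube we determined the best mixing time under this requirement up to logarithms, and showed that dropping it saves a factor of nearly $d$.

These results concern particular targets, and persistence can still help elsewhere. The samplers in our upper bounds also use knowledge of the soft cube. It remains open whether a general-purpose method that adapts within trajectories can match Theorem 4.4.

# Supplementary Materials

## A PROOFS OF THE LOWER BOUNDS

Throughout this section the chain is stationary: $s_0\sim\bar\pi$, $s_k^+\sim S(s_k,\cdot)$ and $s_{k+1}\sim Q(s_k^+,\cdot)$. All these states have law $\bar\pi$. We use two elementary facts.

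First, suppose that

$$
\pi(A)=\tfrac12\quad\text{and}\quad\mathbb P(x_0\in A,\ x_n\notin A)<\tfrac18. \tag{2}
$$

From the warm start $\pi(\cdot\mid A)$, the event $x_n\in A$ then has probability above $3/4$. So the distance to $\pi$ at time $n$ exceeds $1/4$. This always applies at $n=0$, so we take $n\ge1$.

Second, let $X(s)=y(x)+\chi(x,p)$ for any functions $y$ and $\chi$. Since the refresh fixes $x$,

$$
y(x_n)-y(x_0)=\sum_{k<n}\big[X(s_{k+1})-X(s_k^+)\big]+\sum_{k<n}\big[\chi(s_k^+)-\chi(s_k)\big]+\chi(s_0)-\chi(s_n). \tag{3}
$$

We will choose the corrector $\chi$ so that moves barely change $X$.

**Proof of Theorem 3.3.** Constants $c,C$ depend only on $G$. Let $y(x)$ be the nearest point of $K$ to $x$, and write $\|v\|=d^{-1}\sum_i|v_i|$. Take $\chi$ from Lemma A.2 below, which bounds the first sum in (3).

Apply Lemma A.1 to each coordinate of $\chi$ and use Cauchy–Schwarz. The remaining terms of (3) then have expected norm at most $(2\sqrt n+2)(\mathbb E|\chi|^2/d)^{1/2}\le C\sqrt n/d$. Therefore

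$$
\Delta:=\mathbb E\|y(x_n)-y(x_0)\|+\frac\theta d\ \le\ C\left(\frac{\sqrt n}d+\frac n{d^2}+\frac{n\theta\log(e/\theta)}d\right). \tag{4}
$$

By averaging, some coordinate $i$ satisfies $\mathbb E|y_i(x_n)-y_i(x_0)|+\pi(|x_i|>1)\le\Delta$. Let $A$ be the set where this coordinate is at most its median. If $x_0\in A$ and $x_n\notin A$, one of the following occurs:

- the coordinate lies outside $[-1,1]$ at time $0$ or at time $n$;
- it starts in $[-1,1]$, within $\sqrt\Delta$ of the median;
- $|y_i(x_n)-y_i(x_0)|>\sqrt\Delta$.

By Assumption 3.1, its density on $[-1,1]$ is at most $e^{2G}/2$. The probability in (2) is thus at most $2\Delta+(e^{2G}+1)\sqrt\Delta$. By (4), this is below $1/8$ whenever $n\le c\min\{d^2,d/(\theta\log(e/\theta))\}$. ∎

**Lemma A.1.** *For every real $f\in L^2(\bar\pi)$,*

$$
\mathbb E\Big(\sum_{k<n}\big[f(s_k^+)-f(s_k)\big]\Big)^2\le4n\,\mathbb E_{\bar\pi}f^2 .
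$$

**Proof.** Since $0\le S\le I$, the function $g=(I+S)^{-1}f$ exists and $\mathbb Eg^2\le\mathbb Ef^2$. We have

$$
f(s_k^+)-f(s_k)=\big[g(s_k^+)-Sg(s_k)\big]-\big[g(s_k)-Sg(s_k^+)\big].
$$

The first bracket has mean zero given $s_k$ and all earlier states, so the first brackets are mutually orthogonal. By the Markov property and the reversibility of $S$, the law of $s_k$ given $s_k^+$ and all later states is $S(s_k^+,\cdot)$. Hence the second brackets are also mutually orthogonal. Each bracket has second moment $\mathbb Eg^2-\mathbb E(Sg)^2\le\mathbb Ef^2$. The triangle inequality in $L^2$ finishes the proof. ∎

**Lemma A.2.** *Under the conditions of Theorem 3.3, there is a function $\chi:\mathbb R^{2d}\to\mathbb R^d$ with $\mathbb E|\chi|^2\le C/d$ such that $X=y+\chi$ satisfies*

$$
\mathbb E\|X(s_1)-X(s_0^+)\|\le C\left(\frac1{d^2}+\frac{\theta\log(e/\theta)}d\right).
$$

**Proof.** Roughly, $X$ will be the midpoint of the chord of $K$ through $x$ in direction $p$. We first show that moves from typical states are short. We then modify the midpoint so that it is insensitive to small changes in momentum.

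**Typical states.** Put $B=G+3$, $\beta=\mathbb P(\mathcal N(0,1)\ge B)$ and $c_1=\beta e^{-2G}/8$. Let $\mathcal I(x)=\{i:|x_i|\le1\}$. For $\sigma\in\{+,-\}$ and $i\in\mathcal I(x)$, let

$$
r_i^\sigma=1-\sigma\,\mathrm{sign}(p_i)\,x_i
$$

be the distance to the face that coordinate $i$ approaches in direction $\sigma p$. For $0\le t\le2$, count the fast coordinates near that face:

$$
J_\sigma(t)=\#\{i\in\mathcal I(x):|p_i|\ge B,\ r_i^\sigma\le t\}.
$$

Let $\zeta=\zeta(x,p)$ be the least nonnegative number such that

$$
J_\sigma(t)\ge1+c_1d\,(t-\zeta)\quad\text{for both }\sigma\text{ and all }t\in[0,2]. \tag{5}
$$

Let $\mathcal G$ be the set of $(x,p)$ such that:

- $N(x)<c_1d$, $\ |p|^2\le4d$ and $\zeta\le1/G$;
- for each $\sigma$, at least $c_1d$ indices $i\in\mathcal I(x)$ satisfy $|p_i|\ge B$ and $\sigma p_i\,\partial_iU(x)\le0$.

Both $\zeta$ and $\mathcal G$ are unchanged by $p\mapsto-p$. We claim that under $\pi\otimes\mathcal N(0,I)$,

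$$
\mathbb E\big[e^{c_1d\zeta};\,N\le d/2\big]\le C,\qquad\mathbb P(\mathcal G^c)\le C\theta/d+Ce^{-cd}. \tag{6}
$$

Condition on the set $\mathcal I(x)$, assumed to have at least $d/2$ elements. For $i\in\mathcal I(x)$, the density of $x_i$ given all other coordinates is at least $e^{-2G}/2$ on $[-1,1]$. So $i$ is counted in $J_\sigma(t)$ with probability at least $8c_1t$, whatever the other positions and momenta are. Conditioning successively gives

$$
\mathbb Ee^{-J_\sigma(t)}\le\big(1-8c_1t(1-e^{-1})\big)^{d/2}\le e^{-2c_1dt}.
$$

Take the grid points $t_j=j/(c_1d)$ in $[0,2]$. Since $J_\sigma$ is nondecreasing,

$$
e^{c_1d\zeta}\le1+\sum_{\sigma,j}e^{2+j-J_\sigma(t_j)} .
$$

The right side has expectation at most $1+2e^2\sum_je^{-j}$, which proves the first claim.

For the second claim, $\mathbb P(N\ge c_1d)\le\theta/(c_1d)$. On $\{N<c_1d\}$, the conditions on $|p|$ and $\zeta$ fail with probability at most $Ce^{-cd}$, by a chi-squared tail bound and the first claim. Given such an $x$, each count in the last condition dominates a binomial variable with mean at least $\beta d/2\ge4c_1d$. A Chernoff bound completes (6).

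**Moves are short.** Let $(x,p)\in\mathcal G$ and $(x',p')=\Psi_\epsilon(x,p)$, with $N(x')<c_1d$. We claim that

$$
|\epsilon|\le\min\left\{1,\ \zeta+\frac{N(x')}{c_1d}\right\}. \tag{7}
$$

Assume $\epsilon\ne0$, let $\sigma$ be its sign, and recall that $x_i'-x_i=\epsilon p_i-\epsilon^2\partial_iU(x)/2$. For the indices in the last condition defining $\mathcal G$, these two terms do not oppose each other. If $|\epsilon|>1$, all of these coordinates move by more than $2$, which contradicts $N(x')<c_1d$. So $|\epsilon|\le1$.

Each index counted in $J_\sigma(|\epsilon|)$ now moves towards its face by at least $|\epsilon|(B-G/2)>|\epsilon|$, and so crosses it. Hence $N(x')\ge J_\sigma(|\epsilon|)$, and (5) gives (7).

**Construction of the corrector.** For $x\in K$ and $u\ge1$, define

$$
T_u^\sigma(x,p)=\min_{i:\,|p_i|\ge u}\frac{r_i^\sigma}{|p_i|},\qquad\tau(x,p)=\frac12\int_1^2\big(T_u^+(x,p)-T_u^-(x,p)\big)\,du .
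$$

Set $\chi=\tau(x,p)\,p$ if $x\in K$ and $(x,p)\in\mathcal G$, and $\chi=0$ otherwise. Since $\tau$ is odd in $p$, the corrector is even in $p$.

On $\mathcal G$, (5) gives $J_\sigma(\zeta)\ge1$. So for each $\sigma$, some index has $|p_i|\ge4$ and $r_i^\sigma\le\zeta$. It follows that $T_u^\sigma\le\zeta$ for $u\le3$, and that $|\tau|\le\zeta$. Thus $\|\chi\|\le2\zeta$ on $\mathcal G$, and $\|X\|\le3$ everywhere. By (6),

$$
\mathbb E|\chi|^2\le4d\,\mathbb E[\zeta^2;\mathcal G]\le C/d.
$$

**Flights and kicks.** If $x$ and $x'=x+\epsilon q$ both lie in $K$, then $T_u^\sigma(x',q)=T_u^\sigma(x,q)-\sigma\epsilon$. Hence, whenever these times are finite,

$$
x'+\tau(x',q)\,q=x+\tau(x,q)\,q. \tag{8}
$$

Next let $x\in K$, $(x,p)\in\mathcal G$ and $|q-p|_\infty\le h\le1/2$. The indices found above also show that $T_u^\sigma(x,q)\le\zeta$ for $u\le3$. If $|p_i|\ge u+h$, then $q_i$ has the sign of $p_i$, $|q_i|\ge u$ and $|p_i|/|q_i|\le1+h$. Therefore $T_u^\sigma(x,q)\le(1+h)T_{u+h}^\sigma(x,p)$. Integration gives

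$$
\int_1^2T_u^\sigma(x,q)\,du\le\int_1^2T_u^\sigma(x,p)\,du+2h\zeta .
$$

The same holds with $p$ and $q$ exchanged. So $|\tau(x,q)-\tau(x,p)|\le2h\zeta$, and since $\|p\|\le2$,

$$
\|\tau(x,q)\,q-\tau(x,p)\,p\|\le5h\zeta. \tag{9}
$$

**The change in one move.** Consider a stationary move from $(x,p)$ to $(x',\pm p')$. Both endpoints have law $\pi\otimes\mathcal N(0,I)$. The sign does not affect $X$, $\zeta$ or $\mathcal G$. Use primes for values at the second endpoint, and split into three cases.

*Some endpoint is outside $\mathcal G$.* This case contributes at most $12\,\mathbb P(\mathcal G^c)\le C\theta/d+C/d^2$ to $\mathbb E\|X'-X\|$.

*Both endpoints are in $\mathcal G$, and $N=N'=0$.* By (7), $|\epsilon|\le\zeta$. The half-step momentum $q$ is then within $h=G\zeta/2\le1/2$ of both $p$ and $p'$ in every coordinate. Using (8), and (9) at each endpoint, we get $\|X'-X\|\le C\zeta(\zeta+\zeta')$. By (6), this case contributes at most $C/d^2$.

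*Both endpoints are in $\mathcal G$, and $N+N'\ge1$.* Call this event $W$, so that $\mathbb P(W)\le2\theta$. A coordinate of $y$ changes by at most $|\epsilon|(|p_i|+G)$ if $i\in\mathcal I(x)$, and by at most $2$ otherwise. By (7),

$$
\|X'-X\|\le C\left(\zeta+\zeta'+\frac{N+N'}d\right).
$$

We have $\mathbb E(N+N')=2\theta$. The inequality $\log t\le t$ gives $c_1d\zeta\le\log(1/\theta)+\theta e^{c_1d\zeta}$. So by (6), $\mathbb E[\zeta;W]\le C\theta\log(e/\theta)/d$, and the same holds for $\zeta'$.

Adding the three contributions proves the lemma. ∎

**Proof of Theorem 4.2.** Constants are now universal. The velocity $v=M^{-1}p$ has law $\mathcal N(0,M^{-1})$. Let $\lambda$ be the least eigenvalue of $M^{-1}$, with unit eigenvector $e_*$. For $x\in K$, let $T^\pm$ be the time at which the ray $x\pm tv$ leaves $K$. Define

$$
y(x)=\langle e_*,x\rangle,\qquad\chi=\tfrac12(T^+-T^-)\langle e_*,v\rangle\ \text{ for }x\in K,
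$$

and $\chi=0$ for $x\notin K$. Since $\nabla U=0$ on $K$, a move with both endpoints in $K$ preserves the chord, and hence preserves $y+\chi$.

For $x$ uniform on $K$,

$$
\mathbb P(T^\pm>t\mid v)=\prod_i(1-t|v_i|/2)_+\le e^{-t|v|_1/2}.
$$

So $\mathbb E\chi^2\le4\,\mathbb E[\langle e_*,v\rangle^2/|v|_1^2]$.

Anderson's (1955) inequality states that increasing the covariance of a centred Gaussian cannot increase the probability of a symmetric convex set. Compare $v$ with $\mathcal N(0,\lambda I)$ and bound the latter density by its maximum:

$$
\mathbb P(|v|_1\le t)\le\frac{(2t)^d}{d!\,(2\pi\lambda)^{d/2}}\le\left(\frac{3t}{d\sqrt\lambda}\right)^d .
$$

For $d\ge5$ this gives $\mathbb E|v|_1^{-4}\le C\lambda^{-2}d^{-4}$. Since $\mathbb E\langle e_*,v\rangle^4=3\lambda^2$, Cauchy–Schwarz yields $\mathbb E\chi^2\le C/d^2$.

The first sum in (3) vanishes unless one of $x_0,\dots,x_n$ lies outside $K$. By (1) and Lemma A.1, for every $r>0$,

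$$
\mathbb P\big(|y(x_n)-y(x_0)|>r\big)\le\frac{2(n+1)}{d^2}+\frac{Cn}{d^2r^2}.
$$

Under $\pi_R$, the variable $y$ is symmetric and log-concave, with variance at least $1/3$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Hence $\pi_R(-r\le y\le0)\le\sqrt3\,r$. Taking $r=1/32$ verifies (2) for $A=\{y\le0\}$ and all $n\le cd^2$. ∎

## B PROOFS FOR THE SOFT CUBE

Here $M=I$, and $\nu$ is the uniform law on $K$. It suffices to reach distance $O(\xi)$ with a universal implied constant, since $\xi$ can be rescaled.

By (1), we may assume $\delta:=\pi_R(K^c)\le\xi$. The distance between $\pi_R$ and $\nu$ is $\delta$. Conditioning a warm start on $K$ changes it by at most $2\delta$ and gives a law bounded by $3\nu$. For the upper bounds on distance, we may therefore start from $\mu\le3\nu$ and compare with $\nu$.

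Let $I_m=(2m-1,2m+1)$ for $m\in\mathbb Z$, and put $\mathrm{fold}(z)=(-1)^m(z-2m)$ on $I_m$. Let $\varphi_t$ be the $\mathcal N(0,t^2)$ density. Folding a Gaussian step gives the kernel

$$
F_t(x,y)=\sum_m\varphi_t(z_m-x),\qquad\text{where }z_m\in I_m\text{ and }\mathrm{fold}(z_m)=y.
$$

Its eigenfunctions are $\cos(j\pi(x+1)/2)$, with eigenvalues $e^{-j^2\pi^2t^2/8}$, for $j\ge0$.

Fix $T_0\ge4$ with $e^{-T_0^2}\le\xi$. For an integer $k\ge2$, set

$$
\epsilon_k=\frac2R\sin\frac\pi{2k},\qquad n_k=\lceil T_0/\epsilon_k\rceil\le C_\xi Rk .
$$

Let $\mathcal E$ be the event that $\epsilon_k|p_0|_\infty<2$. Since $\epsilon_k\le\sqrt2/R$, Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le d/R^2$.

**Proof of Theorem 4.3.** The function $\theta\log(e/\theta)$ increases on $(0,1]$. So Theorem 3.3 and (1) give the lower bound $c\min\{d^2,R/\log(eR/d)\}$. For $R\le d^4$ the logarithm is $O(\log d)$, and for $R>d^4$ the minimum is of order $d^2$. This proves the lower bound. For the upper bound we construct two samplers.

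**A sampler with mixing time $O(d^2)$.** Redraw $p$ at each iteration. For a constant $\epsilon\le1$, apply $L_\epsilon$ if $x$ and $x+\epsilon p$ both lie in $K$, and otherwise stay. This move is a volume-preserving involution that conserves $H$. On $K$, the position follows the Gaussian random-walk Metropolis kernel $P$ for $\nu$. This kernel is positive semidefinite, because $\varphi_\epsilon$ is a positive definite function.

We analyse the chain of accepted moves, as in Kannan et al. (1997), and deduce a weak Poincaré inequality (see Andrieu et al., 2022). The acceptance probability is $a(x)=\prod_ia_1(x_i)$, where $a_1(x)=\int_{-1}^1\varphi_\epsilon(y-x)\,dy$. A union bound gives $\int(1-a)\,d\nu\le d\epsilon$.

In one dimension, $|z_m-x|\ge\max\{|y-x|,2|m|-2\}$ and $|y-x|\le2$. So $F_\epsilon(x,y)\le C\varphi_\epsilon(y-x)$. Compare Dirichlet forms and use $a_1\le1$. This shows that the kernel $\varphi_\epsilon(y-x)/a_1(x)$, reversible for the density proportional to $a_1$, has spectral gap at least $\gamma=c\epsilon^2$. It is positive semidefinite, so its $d$-fold tensor power has the same gap. In terms of the Dirichlet form $\mathcal D$ of $P$, this says that

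$$
\mathcal D(f)\ge\gamma\min_{b\in\mathbb R}\int(f-b)^2a\,d\nu .
$$

If $0\le f\le3$, the minimizing $b$ lies in $[0,3]$, so $\mathrm{Var}_\nu f\le\mathcal D(f)/\gamma+9d\epsilon$. Since $P^2\le P$,

$$
\mathrm{Var}_\nu(Pf)\le\mathrm{Var}_\nu f-\mathcal D(f)\le(1-\gamma)\mathrm{Var}_\nu f+9\gamma d\epsilon .
$$

Iterating from $f=d\mu/d\nu$ gives $\mathrm{Var}_\nu(P^nf)\le9e^{-\gamma n}+9d\epsilon$. With $\epsilon=\xi^2/d$, the distance is $O(\xi)$ after $C_\xi d^2$ iterations.

**A sampler with mixing time $O(R\sqrt{\log R})$.** Let the memory be an independent variable $w\sim\mathrm{Exp}(1)$. It is the negative logarithm of the acceptance variable of R. Neal (2020). The refresh redraws $(p,w)$ with probability $\xi/n_k$ and otherwise does nothing. The move computes

$$
(x',p')=\Psi_{\epsilon_k}(x,p),\qquad w'=w+H(x,p)-H(x',p').
$$

It goes to $(x',p',w')$ if $w'\ge0$, and to $(x,-p,w)$ otherwise. This is a volume-preserving involution that conserves $H+w$, followed by a flip. It therefore preserves $\bar\pi$.

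With probability at least $1-2\xi$, no redraw occurs in $n_k$ iterations and $w_0\ge\xi$. The chain then follows the leapfrog trajectory, provided that its energies satisfy $H_j-H_0\le\xi$ for all $j\le n_k$.

To bound the probability that this fails, consider one coordinate, started uniformly on $[-1,1]$ with Gaussian momentum. Let $h_j$ be its energy after $j$ steps. Its initial density is proportional to $e^{-h_0}$. By Lemma B.1(i),

$$
\mathbb E\big[e^{k^2(h_j-h_0)/8};\,\epsilon_k|p_0|<2\big]\le1+\mathbb E\big[e^{h_0/2};\,|x_j|\ge1,\ \epsilon_k|p_0|<2\big].
$$

The same lemma gives $h_0\ge h_j/2$. Since leapfrog preserves volume, the last expectation is at most

$$
C\iint_{|x|\ge1}e^{-H(x,p)/4}\,dx\,dp\le C/R,
$$

where $H$ here is the one-dimensional energy. Under $\nu\otimes\mathcal N(0,I)$ the coordinates evolve independently. So from $\mu\le3\nu$,

$$
\mathbb P\Big(\max_{j\le n_k}(H_j-H_0)>\xi\Big)\le\frac d{R^2}+3n_k\,e^{Cd/R}e^{-\xi k^2/8}.
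$$

This is $O(\xi)$ for $k=\lceil C_\xi\sqrt{\log R}\,\rceil$. By Lemma B.2, the distance after $n_k\le C_\xi R\sqrt{\log R}$ iterations is then $O(\xi)$.

Use the second sampler when $R\sqrt{\log d}\le d^2$, in which case $\log R\le2\log d$. Use the first otherwise. ∎

**Proof of Theorem 4.4.** Take ordinary Hamiltonian Monte Carlo with $n_2$ steps of size $\epsilon_2$, which is $\pi_R$-reversible. On $\mathcal E$, a trajectory that starts and ends in $K$ almost surely has zero energy error, by Lemma B.1(i), and is accepted. By Lemma B.2, the proposal is within $O(\xi)$ of $\nu$, and in particular lies in $K$ with probability $1-O(\xi)$. So one iteration reaches distance $O(\xi)$.

Now merge each maximal run of steps whose positions all lie in $K$. The gradient vanishes there, so a run of $j$ steps equals one leapfrog step of size $j\epsilon_2$, and the kernel is unchanged. Since $K=\{\nabla U=0\}$ is convex, bisection finds $j$ with $O(\log n_2)$ gradient evaluations.

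Suppose that $x_0\in K$ and $\mathcal E$ holds. By Lemma B.1, coordinate $i$ visits a wall at most $1+(T_0+1)|p_{0,i}|$ times, and each visit has two positions outside $[-1,1]$. Each position outside $K$ accounts for at most two unmerged steps and one further run. The expected number of steps on this event is therefore at most $C_\xi d$.

The complementary event has probability at most $2\delta+d/R^2\le5d/R$. On it there are at most $n_2\le C_\xi R$ steps, so it also contributes at most $C_\xi d$. ∎

The step sizes $\epsilon_k$ make leapfrog perform the reflections of billiard dynamics (see R. Neal, 2011) exactly, with a fixed delay. Piecewise linear recurrences of this kind are studied by Lagarias and Rains (2005). We give the calculation that we need.

**Lemma B.1.** *Let $d=1$, and let $(x_j,p_j)$ be the leapfrog trajectory with step $\epsilon_k$ and energies $h_j$. For almost every start with $|x_0|<1$ and $\epsilon_k|p_0|<2$, each visit to a wall consists of exactly $k$ positions, and:*

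*(i) $h_j=h_0$ when $|x_j|<1$, and $h_j\le(1+4/k^2)h_0$ always;*

*(ii) if $j\ge0$ and $x_0+j\epsilon_kp_0\in I_m$, then $x_{j+k|m|}=\mathrm{fold}(x_0+j\epsilon_kp_0)$.*

**Proof.** Write $\epsilon=\epsilon_k$, $\omega=\pi/k$ and $v=|p_0|$. Leapfrog trajectories satisfy

$$
x_{j+1}=2x_j-x_{j-1}-\epsilon^2U'(x_j),\qquad p_j=\frac{x_{j+1}-x_{j-1}}{2\epsilon}.
$$

Between the walls the motion is uniform. By symmetry, consider an entry into the right wall at speed $v$. Put $y_j=x_j-1$ and shift the index so that $y_0<0<y_1$. Exact landings on the boundary occur only for a null set of starts.

There are $A>0$ and $\psi\in(0,\omega)$ such that

$$
y_j=A\sin(j\omega-\psi)
$$

for $j=0,1$. While $y_j>0$, the recurrence reads $y_{j+1}=2y_j\cos\omega-y_{j-1}$. The formula therefore holds up to $j=k+1$, and $y_1,\dots,y_k$ are positive. In particular, $y_k=-y_0$ and $y_{k+1}=-y_1\in(-2,0)$. The trajectory thus returns to the interior with velocity $-v$, as the mirror image of the free trajectory delayed by $k$ steps. Induction over visits proves (ii) and the equality in (i).

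For the inequality, $v=(y_1-y_0)/\epsilon=AR\cos(\omega/2-\psi)\ge AR\cos(\omega/2)$. In the wall, $p_j=AR\cos(\omega/2)\cos(j\omega-\psi)$. So the energy there is at most

$$
\tfrac12A^2R^2\le\tfrac12v^2\big(1+\tan^2(\omega/2)\big)\le\tfrac12v^2(1+4/k^2).\qquad∎
$$

**Lemma B.2.** *Let $R\ge2$ and $k\ge2$. Draw $x_0\sim\mu\le3\nu$ and $p_0\sim\mathcal N(0,I)$ independently. After $n_k$ leapfrog steps of size $\epsilon_k$, the law of the position is within total variation distance $\xi+C_\xi d/R$ of $\nu$.*

**Proof.** Put $T=n_k\epsilon_k\in[T_0,T_0+1]$ and $D=k\epsilon_k\le\pi/R$. Consider one coordinate with $x_0$ fixed. For $|m|\le T/(2D)$, let $T_m=T-|m|D\ge T/2$.

On the event $\{x_0+T_mp_0\in I_m\}$ we have $|p_0|\le4(|m|+1)/T$, so $\epsilon_k|p_0|\le2/k+\epsilon_k<2$. Lemma B.1(ii), with $j=n_k-k|m|$, shows that the final position is $\mathrm{fold}(x_0+T_mp_0)$. These events are disjoint, because the index $j+k|m|$ in that lemma is strictly increasing in $j$. The density of the final position at $y$ is therefore at least

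$$
\sum_{|m|\le T/(2D)}\varphi_{T_m}(z_m-x_0).
$$

We compare this with $F_T(x_0,y)$, using $|m|\le1+|z-x_0|/2$ for $z\in I_m$. By Markov's inequality, the omitted terms of $F_T$ have total mass $O(D)$. The retained terms differ in $L^1$ by at most

$$
D\int(1+|u|/2)\sup_{T/2\le t\le T}|\partial_t\varphi_t(u)|\,du\le C_\xi D .
$$

So each coordinate is within $C_\xi/R$ of $F_T(x_0,\cdot)$. Given the initial position, the coordinates are independent. Hence the law of the final position is within $C_\xi d/R$ of $\mu F_T^{\otimes d}$.

Finally, $F_T^{\otimes d}$ contracts mean-zero functions in $L^2(\nu)$ by the factor $e^{-\pi^2T^2/8}\le\xi$. Since $\mathrm{Var}_\nu(d\mu/d\nu)\le2$, the law $\mu F_T^{\otimes d}$ is within $\xi$ of $\nu$. ∎
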